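# Fixed design regression estimation based on previous experiments: minimax rates when the function class is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $M\ge 2$ regression experiments with a common design of $n$ points. Their regression functions are drawn independently from an unknown distribution on an unknown bounded class whose $\varepsilon$-entropy is at most of order $\varepsilon^{-\gamma}$. The last function is to be estimated in the empirical $L_2$ norm. For Gaussian errors with known variance we determine the minimax risk, up to constants, for all $n$ and $M$. If the class is convex and $\gamma<2$, it is

$$M^{-(2-\gamma)/2}+n^{-(2-\gamma)/2}(\log M)^{-\gamma/2}+n^{-2/(2+\gamma)}.$$

If $\gamma\ge2$, or if convexity is not assumed, it is $(\log M)^{-2/\gamma}+n^{-2/(2+\gamma)}$. A single penalized least squares estimate attains all these rates. It combines the real data of the new experiment with artificial data formed from the previous ones. The main tool is a dimension-free compression lemma: a few points of a set determine a small cover of the whole set, with sizes controlled by a Gaussian small ball probability.

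*AMS classification:* Primary 62G08; secondary 62C20, 52A23.

*Key words and phrases:* Fixed design regression, artificial data, metric entropy, small ball probability, minimax rate of convergence.

## 1 Introduction

Let $x_1,\dots,x_n$ be distinct design points, and suppose that the values of a regression function at these points are observed with independent errors. We measure distances by

$$\|f\|_n^2=\frac1n\sum_{i=1}^n f(x_i)^2,$$

and write $\mathcal N(\varepsilon,\mathcal F)$ for the smallest number of closed $\|\cdot\|_n$-balls of radius $\varepsilon$ which cover $\mathcal F$. Suppose that the regression function lies in a *known* class $\mathcal F$ with

$$\sup_{f\in\mathcal F}\|f\|_n\le1\qquad\text{and}\qquad\log\mathcal N(\varepsilon,\mathcal F)\le A\varepsilon^{-\gamma}\quad(\varepsilon>0).\tag{1}$$

Then it can be estimated with squared error of order $n^{-2/(2+\gamma)}$, and in general no better (cf., e.g., Yang and Barron (1999)). For $p$-smooth functions on $[0,1]$ one has $\gamma=1/p$.

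### 1.1 Fixed design regression using previous experiments

Furer, Kohler and Krzyżak (2013) asked when earlier, similar experiments improve the rate of convergence. They add artificial data derived from those experiments to the real data and apply weighted least squares. Their bound shows that a suitable weight does as well as the better of the two sources. Two things are taken as given there: a function class of small entropy, and artificial data close to the new regression function. This leaves open what the previous experiments themselves can deliver.

In this article neither is given. We observe only the raw data

$$Y_{ij}=m_j(x_i)+W_{ij}\qquad(i=1,\dots,n,\ j=1,\dots,M),\tag{2}$$

where experiment $M$ is the new one. The experiments are similar only in the sense that $m_1,\dots,m_M$ come from one class which satisfies (1). The class is unknown. Its members need not be smooth or close to each other, so the new data alone do not permit consistent estimation.

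We determine the minimax risk in this problem. For example, for convex classes with $\gamma=1$, the entropy of Lipschitz functions, it is of order

$$\frac1{\sqrt M}+\frac1{\sqrt{n\log M}}+\frac1{n^{2/3}}.$$

Thus roughly the first $n$ experiments reduce the error polynomially. Further experiments help only through $\log M$, and exponentially many are needed to make up for not knowing the class. The same picture holds for all $\gamma<2$. The polynomial gain disappears if $\gamma\ge2$ or if convexity is dropped.

### 1.2 Discussion of related results

Later results on auxiliary data in regression include Cai and Pu (2024), Jain, Montanari and Sasoglu (2024) and Zhou (2026). Their nonparametric bounds use a known scale of smoothness classes and depend on the distance between an auxiliary function and the target.

Learning a function class from related tasks goes back to Baxter (2000), whose bounds involve the capacity of a given family of candidate classes. Here the candidates are all convex classes satisfying (1), and the main difficulty is to control the size of this family. Much more is known when the tasks share a subspace of fixed dimension, see Bunea, She and Wegkamp (2011), Tripuraneni, Jin and Jordan (2021) and Cai, Chakraborty and Kpotufe (2026). Model (2) is also an empirical Bayes problem in dimension $n$. The regret bounds of Saha and Guntuboyina (2020) apply to arbitrary mixing distributions, but they grow at least exponentially with the dimension.

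Two standard methods apply in our setting. Clustering the experiments gives the rate $(\log M)^{-2/\gamma}+n^{-2/(2+\gamma)}$. For convex classes and $\gamma<2$, principal components give $\min\{n,M\}^{-(2-\gamma)/2}$. We include both bounds, which rest on known techniques. To our knowledge the sharp rate for convex classes is new. For $\log M\asymp n^\beta$ with $0<\beta<\gamma/(2+\gamma)$ it improves on both bounds by a power of $n$.

The proof uses the link between entropy and small ball probabilities found by Kuelbs and Li (1993) and Li and Linde (1999). Our compression lemma (Lemma 3) is related to a theorem of Barvinok (2014), who approximates a symmetric convex body in $\mathbb R^D$ within a factor of order $\sqrt{D/q}$, $q\le D$, by a polytope with about $\binom{D+q}{q}$ vertices. We ask only for a cover, and need a number of points which is exponential in $q$ with an absolute base and does not depend on $D$. One step of the proof is the Hadamard power argument of Latała and Nayar (2020). Another is a potential argument like that for the halving algorithm (cf. Littlestone (1988)).

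### 1.3 Outline

Section 2 defines the estimate and states the results. They are proven in Section 3, apart from a standard oracle inequality whose proof is in the Appendix.

## 2 Main results

Let $n\ge1$ and $M\ge2$. We assume that the errors in (2) are independent and that, for a known $\sigma>0$,

$$\mathbf E e^{tW_{ij}}\le e^{\sigma^2t^2/2}\qquad(t\in\mathbb R).\tag{3}$$

Let $Y$, $W$ and $\Theta=(m_j(x_i))$ be the corresponding $n\times M$ matrices, and let $\|\cdot\|_F$ be the Frobenius norm.

In Section 3.4 we construct a countable list $\mathcal E$ of linear subspaces $E\subset\mathbb R^M$ and numbers $\ell(E)$ with $\sum_{E\in\mathcal E}e^{-\ell(E)}\le1$. They depend only on $M$. With $P_E$ the orthogonal projection onto $E$, set

$$\hat E=\arg\min_{E\in\mathcal E}\Big(\|Y-YP_E\|_F^2+\operatorname{pen}(E)\Big),\qquad\operatorname{pen}(E)=16\sigma^2\big(n\dim E+\ell(E)\big).$$

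The minimum exists, since only finitely many entries of the list have a penalty below any given level. Our estimate is

$$\hat m_j(x_i)=(YP_{\hat E})_{ij}.\tag{4}$$

In order to treat all experiments alike, we permute the columns of $Y$ uniformly at random before computing (4) and undo the permutation afterwards.

**Remark 1.** With $w=(P_{\hat E})_{MM}\in[0,1]$ we have $\hat m_M(x_i)=wY_{iM}+(1-w)\hat Y_i$, where $\hat Y_i$ is a linear combination of $Y_{i1},\dots,Y_{i,M-1}$. So (4) is a weighted least squares fit to real data $Y_{iM}$ and artificial data $\hat Y_i$. Both the weight and the linear combination are selected using all the data.

We identify a function $f$ with the vector $n^{-1/2}(f(x_1),\dots,f(x_n))$, so that $\|\cdot\|_n$ becomes the Euclidean norm $|\cdot|$.

**Definition 1.** *The small ball function of a bounded subset $S$ of a Euclidean space is*

$$\varphi_S(a)=-\log\mathbf P\big\{|\langle g,x\rangle|\le a\ \text{ for all }x\in S\big\}\qquad(a>0),$$

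*where $g$ is a standard Gaussian vector in that space.*

Our first result bounds the risk in terms of the functions $m_1,\dots,m_M$ alone.

**Theorem 1.** *Assume (2) and (3), where $m_1,\dots,m_M$ are fixed functions with $\|m_j\|_n\le1$. Set $\mathcal M=\{m_1,\dots,m_M\}$ and*

$$\bar R=\frac1M\sum_{j=1}^M\mathbf E\|\hat m_j-m_j\|_n^2.$$

*There is an absolute constant $c$ such that the following bounds hold.*

*a) For every $\varepsilon>0$,*

$$\bar R\le c\left(\varepsilon^2+\frac{\sigma^2\mathcal N(\varepsilon,\mathcal M)}{M}+\frac{\sigma^2\log\mathcal N(\varepsilon,\mathcal M)}{n}\right).$$

*b) For all $0<a\le1$, $b>0$ and all positive integers $D\ge\varphi_{\mathcal M}(b)$, $d\ge\varphi_{\mathcal M}(a)$ and $q\le d$,*

$$\bar R\le c\left(b^2+\frac{\sigma^2D}{M}+\frac{a^2}{q}+\frac{\sigma^2d}{n}+\frac{\sigma^2dD\,e^{2q}}{nM}\log\frac{D+d}{a}\right).\tag{5}$$

The first two terms of (5) are the cost of finding a linear space close to all regression functions. The next two are the cost of estimating one function with the help of a finite cover inside this space. The last term is the cost of learning the cover. The gain over linear approximation is the factor $1/q$, where $q$ may be of order $\log M$.

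We turn to the minimax problem. Let $\mathcal P$ be the set of all distributions $\Pi$ which are concentrated on some class $\mathcal F$ satisfying (1). Let $\mathcal P^{\rm conv}$ be the subset for which $\mathcal F$ can be chosen convex. Let $m_1,\dots,m_M$ be independent with distribution $\Pi$, and let the errors be $N(0,\sigma^2)$ and independent of them. Define

$$R_{n,M}(\mathcal P)=\inf_{\tilde m}\sup_{\Pi\in\mathcal P}\mathbf E\|\tilde m-m_M\|_n^2,$$

where the infimum is over all, possibly randomized, estimates based on $Y$. Define $R_{n,M}(\mathcal P^{\rm conv})$ in the same way. The symbols $\lesssim$ and $\asymp$ hide positive constants which depend only on $\gamma$, $A$ and $\sigma$.

**Theorem 2.** *Let $\gamma,A,\sigma>0$. For all $n\ge1$ and $M\ge2$ the following holds.*

*a) If $\gamma<2$, then*

$$R_{n,M}(\mathcal P^{\rm conv})\asymp M^{-(2-\gamma)/2}+\frac{n^{-(2-\gamma)/2}}{(\log M)^{\gamma/2}}+n^{-2/(2+\gamma)}.\tag{6}$$

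*b) For every $\gamma$,*

$$R_{n,M}(\mathcal P)\asymp(\log M)^{-2/\gamma}+n^{-2/(2+\gamma)}.\tag{7}$$

*If $\gamma\ge2$, then $R_{n,M}(\mathcal P^{\rm conv})$ is also of this order.*

*c) The estimate (4), which depends neither on $\gamma$ nor on $A$, attains all these rates.*

*d) Every term in (6) and (7), except the first term of (6), remains a lower bound if $m_1,\dots,m_{M-1}$ are observed without error.*

The following consequence can be read off from (6) and (7).

**Corollary 1.** *Let $M=M_n$. For both $\mathcal P$ and $\mathcal P^{\rm conv}$, and for every $\gamma>0$, the minimax risk is $O(n^{-2/(2+\gamma)})$ if and only if*

$$\liminf_{n\to\infty}\ n^{-\gamma/(2+\gamma)}\log M_n>0.$$

We know of no efficient way to compute (4). For polynomially many experiments, however, a simple estimate loses at most a logarithmic factor. Let $\tilde\Theta$ be obtained from the singular value decomposition of $Y$ by keeping the singular values whose square exceeds $\lambda=128\sigma^2(n+M)$, and set $\tilde m_j(x_i)=\tilde\Theta_{ij}$.

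**Proposition 1.** *If $\gamma<2$ and $\Pi\in\mathcal P^{\rm conv}$, then $\mathbf E\|\tilde m_M-m_M\|_n^2\lesssim\min\{n,M\}^{-(2-\gamma)/2}$.*

**Remark 2.** a) The first term of (6) is dominated by the second once $M\gtrsim n(\log n)^{\gamma/(2-\gamma)}$. By part d) of Theorem 2, from this point on even error-free previous experiments do not improve the rate.

b) For $\gamma=1/p<2$ and $n\le M\le n^{O(1)}$, the rate (6) is $n^{-(2p-1)/(2p)}$ up to a logarithmic factor. This is the rate of the best linear estimates on Besov balls with smoothness $p$ and integrability index one (Donoho and Johnstone (1998)). When the class is unknown, no estimate achieves a better exponent in the worst case.

c) The lower bounds concern the worst class satisfying (1). Particular classes may be easier to learn. All results are for a design which is common to the experiments, and for the error at the design points.

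## 3 Proofs

The letter $c$ denotes positive constants which may change from line to line. We write $B$ for the Euclidean unit ball, $\nu$ for the standard Gaussian measure, and $H^\circ=\{u:|\langle u,x\rangle|\le1\text{ for all }x\in H\}$. Thus $\varphi_S(a)=-\log\nu(aS^\circ)$. We use four classical facts, see Anderson (1955), Borell (1974) and Artstein-Avidan, Giannopoulos and Milman (2015). In the first three, $H$ is closed, convex and symmetric.

- **(F1)** For every centered Gaussian vector $g$ and every $y$ we have $\mathbf P\{g\in y+H\}\le\mathbf P\{g\in H\}$ (Anderson). Moreover, $\nu(y+H)\ge e^{-|y|^2/2}\nu(H)$.
- **(F2)** If $\mu$ is a log-concave probability measure and $\mu(H)=\theta>0$, then $1-\mu(tH)\le\theta\big((1-\theta)/\theta\big)^{(t+1)/2}$ for $t\ge1$ (Borell).
- **(F3)** If $H$ is compact with nonempty interior, then $\operatorname{vol}(H)\operatorname{vol}(H^\circ)\le\operatorname{vol}(B)^2$ (Blaschke–Santaló).
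- **(F4)** If $S\subset rB$ and $g$ is standard Gaussian, then $\mathbf E\sup_{x\in S}\langle g,x\rangle\le c\int_0^r\sqrt{\log\mathcal N(\varepsilon,S)}\,d\varepsilon$ (Dudley).

### 3.1 An oracle inequality

The next lemma is of a standard type, cf. Birgé and Massart (2001) and Bunea, She and Wegkamp (2011). It is proven in the Appendix.

**Lemma 1.** *Assume (2) and (3) with $\Theta$ fixed.*

*a) For every $E\in\mathcal E$ and every matrix $\Theta^*$ whose rows lie in $E$,*

$$\mathbf E\|YP_{\hat E}-\Theta\|_F^2\le3\|\Theta^*-\Theta\|_F^2+4\operatorname{pen}(E).$$

*b) For every matrix $\Theta^*$,*

$$\mathbf E\|\tilde\Theta-\Theta\|_F^2\le3\|\Theta^*-\Theta\|_F^2+\lambda\,(4\operatorname{rank}\Theta^*+1).$$

### 3.2 A compression lemma

Under $\nu$, the vectors $x$ for which $\langle u,x\rangle$ has $2q$-th moment at most one form a ball with radius of order $q^{-1/2}$. We first show that if $\nu$ is replaced by a measure whose density with respect to $\nu$ is at most $e^d$, then $e^{O(d)}$ such balls suffice, whatever the dimension.

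**Lemma 2.** *Let $1\le q\le d$ be integers, and let $\mu$ be a probability measure on $\mathbb R^D$ with $\mu\le e^d\nu$. Then*

$$T=\Big\{x\in\mathbb R^D:\int\langle u,x\rangle^{2q}\,\mu(du)\le1\Big\}$$

*can be covered by at most $44^d$ balls of radius $\delta=2\cdot10^5/\sqrt q$.*

**Proof.** Set $N=44^d$. It suffices to show that $T$ does not contain points $z_1,\dots,z_N$ with mutual distances at least $\delta$. Assume that it does. Let

$$U=\Big\{u\in\mathbb R^D:\sum_{i=1}^N\langle u,z_i\rangle^{2q}\le2N\Big\}.$$

By Markov's inequality $\mu(U)\ge1/2$, hence $\nu(U)\ge e^{-d}/2$.

*Step 1: reduction to dimension $d$.* Let $G$ be a $d\times D$ matrix with independent standard normal entries. Let $\omega$ be the uniform distribution on the unit sphere of $\mathbb R^d$, and let $U_G$ be the set of unit vectors $v$ with $G^Tv\in U$. For each unit vector $v$ the distribution of $G^Tv$ is $\nu$. Thus $\mathbf E\,\omega(U_G)\ge e^{-d}/2$, which gives

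$$\mathbf P\{\omega(U_G)\ge e^{-d}/4\}\ge e^{-d}/4.$$

Put $t=1/20000$ and $\rho=5\sqrt{d/q}$, so that $t\delta\sqrt d=2\rho$. Chernoff's bound yields $\mathbf P\{\chi_d^2\le t^2d\}\le(t\sqrt e)^d$. Since $44^2te^{3/2}<1/2$,

$$\mathbf P\{|Gz_i-Gz_j|\le2\rho\text{ for some }i\ne j\}\le\frac{N^2}2(t\sqrt e)^d<\frac{e^{-d}}4.$$

So we can fix $G$ such that $\omega(U_G)\ge e^{-d}/4$ and the points $w_i=Gz_i\in\mathbb R^d$ have mutual distances greater than $2\rho$. By definition of $U_G$,

$$\sum_{i=1}^N\langle v,w_i\rangle^{2q}\le2N\qquad(v\in U_G).\tag{8}$$

*Step 2: at least half of the $w_i$ lie in $\rho U_G^\circ$.* Expanding in the monomials of degree $q$ in $v$, we see that all vectors $(\langle v,w_i\rangle^q)_{i\le N}$, $v\in\mathbb R^d$, lie in one subspace of $\mathbb R^N$ of dimension at most

$$k=\binom{d+q-1}{q}\le\Big(\frac{2ed}q\Big)^q.$$

Let $P$ be the orthogonal projection onto this subspace. Its trace is at most $k$, so $P_{ii}\le2k/N$ for at least $N/2$ indices $i$. Every vector $y$ of the subspace satisfies $y_i^2=\langle Pe_i,y\rangle^2\le P_{ii}|y|^2$. For these indices, (8) therefore gives

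$$|\langle v,w_i\rangle|\le(4k)^{1/(2q)}\le2\sqrt{2ed/q}\le\rho\qquad(v\in U_G).$$

*Step 3: comparison of volumes.* The set $Q=\operatorname{conv}(U_G)$ is compact, symmetric and contained in $B$. It contains the segments from $0$ to the points of $U_G$, so $\operatorname{vol}(Q)\ge e^{-d}\operatorname{vol}(B)/4$. By (F3), $\operatorname{vol}(Q^\circ)\le4e^d\operatorname{vol}(B)$.

Since $B\subset Q^\circ=U_G^\circ$, Step 2 shows that at least $N/2$ of the disjoint balls $w_i+\rho B$ lie in $2\rho Q^\circ$. Consequently $N\le8(2e)^d<44^d$, a contradiction. □

**Lemma 3.** *Let $1\le q\le d$ be integers and $a>0$. To every finite set $Z\subset\mathbb R^D$ with $\varphi_Z(a)\le d$, including the empty set, one can assign a set $\mathcal C(Z)\subset\mathbb R^D$ of at most $44^d$ points such that the following holds. Every bounded set $S\subset\mathbb R^D$ with $\varphi_S(a)\le d$ has a subset $Z$ with*

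$$\#Z\le2de^{2q}\qquad\text{and}\qquad\operatorname{dist}(x,\mathcal C(Z))\le\frac{6\cdot10^5\,a}{\sqrt q}\quad(x\in S).$$

**Proof.** Let $\mu_Z$ be $\nu$ conditioned on the convex set $aZ^\circ$. This measure is log-concave, and $\mu_Z\le e^d\nu$. By Lemma 2 the set

$$T(Z)=\Big\{x:\int\langle u,x\rangle^{2q}\,\mu_Z(du)\le(3a)^{2q}\Big\}$$

is covered by at most $44^d$ balls of radius $6\cdot10^5a/\sqrt q$. Let $\mathcal C(Z)$ be the set of their centers. It remains to find a small $Z\subset S$ with $S\subset T(Z)$.

Put $\eta=e^{-2q}/2$ and start with $Z=\emptyset$. As long as some $x\in S$ satisfies $\mu_Z\{u:|\langle u,x\rangle|>a\}>\eta$, add this $x$ to $Z$. Each addition multiplies $\nu(aZ^\circ)$ by a factor of at most $1-\eta\le e^{-\eta}$. On the other hand, $\nu(aZ^\circ)\ge\nu(aS^\circ)\ge e^{-d}$ throughout. So the procedure stops with $\#Z\le d/\eta=2de^{2q}$.

Now take any $x\in S$. The slab $\{u:|\langle u,x\rangle|\le a\}$ has $\mu_Z$-measure at least $1-\eta$. By (F2),

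$$\mu_Z\{u:|\langle u,x\rangle|>ta\}\le(2\eta)^{t/2}=e^{-qt}\qquad(t\ge1).$$

Hence

$$a^{-2q}\int\langle u,x\rangle^{2q}\,\mu_Z(du)\le1+\int_0^\infty2q\,t^{2q-1}e^{-qt}\,dt=1+\frac{(2q)!}{q^{2q}}\le1+4^q\le3^{2q},$$

that is, $x\in T(Z)$. □

### 3.3 Results on small ball probabilities

**Lemma 4.** *Let $S\subset\mathbb R^n$ be finite and $\varphi_S(b)\le D$. There is a subspace $V$ with $\dim V\le D$ and $\operatorname{dist}(x,V)\le3b$ for all $x\in S$. Moreover, $\varphi_{P_VS}\le\varphi_S$.*

**Proof.** Choose $z_1,\dots,z_k\in S$ successively, each at distance greater than $3b$ from the span of its predecessors, until this is no longer possible. Let $V$ be their span. Given $\langle g,z_1\rangle,\dots,\langle g,z_{i-1}\rangle$, the variable $\langle g,z_i\rangle$ is normal with standard deviation greater than $3b$. It therefore lies in $[-b,b]$ with probability at most $2/(3\sqrt{2\pi})<1/e$. Thus $e^{-D}\le e^{-k}$.

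For the last assertion, condition on $g-P_Vg$, which is independent of $P_Vg$. Then (F1) gives $\mathbf P\{g\in aS^\circ\}\le\mathbf P\{P_Vg\in aS^\circ\}=\exp(-\varphi_{P_VS}(a))$. □

The following lemma is the only place in the upper bounds where convexity of the class is used. In substance it is known: it corresponds to the theorem of Li and Linde (1999) combined with the duality of entropy of Artstein, Milman and Szarek (2004). We give a direct proof, which shows that the constant is uniform.

**Lemma 5.** *Let $\gamma<2$, and let $\mathcal F$ be convex and satisfy (1). There is a constant $c_1\ge1$, depending only on $\gamma$ and $A$, such that $\varphi_{\mathcal F}(a)\le c_1a^{-2\gamma/(2-\gamma)}$ for $0<a\le1$.*

**Proof.** Let $H$ be the closure of $\{sf-(1-s)f':f,f'\in\mathcal F,\ 0\le s\le1\}$. This set is convex and symmetric, $H\subset B$, and $\varphi:=\varphi_{\mathcal F}=\varphi_H$. Discretizing $s$ gives $\mathcal N(2\varepsilon,H)\le(1+1/\varepsilon)\mathcal N(\varepsilon,\mathcal F)^2$, so $\log\mathcal N(\varepsilon,H)\le c\varepsilon^{-\gamma}$. By (F4) and Markov's inequality there is $c_0=c_0(\gamma,A)$ such that

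$$\nu\big(t(H\cap rB)^\circ\big)\ge\tfrac12\qquad\text{whenever }r>0\text{ and }t=c_0r^{1-\gamma/2}.\tag{9}$$

Taking $r=1$ shows that $\varphi(t)\le\log2$ for $t\ge c_0$.

Fix $t>0$, let $r$ be as in (9), and put $\rho=t/r$. Then $\rho^2=ct^{-2\gamma/(2-\gamma)}$. The polar of $H\cap rB$ is the closed convex hull of $H^\circ\cup r^{-1}B$. Hence (9) implies $\nu(tH^\circ+\rho B)\ge1/2$.

Let $y_1,\dots,y_N$ be a maximal family in $\rho B$ with $y_i-y_j\notin tH^\circ$ for $i\ne j$. The sets $y_i+2tH^\circ$ cover $tH^\circ+\rho B$, and the sets $8y_i+4tH^\circ$ are disjoint. The two parts of (F1) give

$$\tfrac12\le Ne^{-\varphi(2t)}\qquad\text{and}\qquad Ne^{-32\rho^2-\varphi(4t)}\le1.$$

It follows that

$$\varphi(2t)\le\varphi(4t)+ct^{-2\gamma/(2-\gamma)}+\log2.$$

Apply this with $2t=a,2a,4a,\dots$ until the argument on the right reaches $c_0$. This yields $\varphi(a)\le c\,\big(a^{-2\gamma/(2-\gamma)}+1+\log(1/a)\big)$, and the assertion follows. □

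### 3.4 Proof of Theorem 1

*Construction of $\mathcal E$.* The list has two parts, and a subspace may occur more than once.

For each $K\in\mathbb N$ and each map $\{1,\dots,M\}\to\{1,\dots,K\}$, the first part contains the space $E$ of all vectors which are constant on the level sets of this map. We set $\ell(E)=M\log K+2K$.

For the second part, let $D,d,q,s$ be positive integers with $q\le d$. Set

$$a_s=2^{1-s},\qquad h=\frac{a_s}{2\sqrt{D+2d}},\qquad L=4de^{2q}.$$

Fix an $h$-net $\mathcal G$ of the unit ball of $\mathbb R^D$ with at most $(1+2/h)^D$ points. Let $\mathcal C(\cdot)$ be given by Lemma 3 with $(2a_s,2d,q)$ in place of $(a,d,q)$. Consider all $Z\subset\mathcal G$ with $\#Z\le L$ and $\varphi_Z(2a_s)\le2d$, and all $D\times M$ matrices $C$ whose columns lie in $\mathcal C(Z)$. For each such pair the list contains the row space $E$ of $C$, with

$$\ell(E)=LD\log(2+2/h)+2dM\log44+D+d+q+s.$$

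There are at most $(2+2/h)^{LD}$ sets $Z$, and at most $44^{2dM}$ matrices for each of them. Therefore

$$\sum_{E\in\mathcal E}e^{-\ell(E)}\le\frac1{e^2-1}+\frac1{(e-1)^4}<1.$$

The assumptions of the theorem do not depend on the order of the experiments, so we may condition on the random permutation.

*Proof of a).* Let $K=\mathcal N(\varepsilon,\mathcal M)$, and form $\Theta^*$ by replacing each $m_j$ by the nearest center of a minimal $\varepsilon$-cover. Then $\|\Theta^*-\Theta\|_F^2\le nM\varepsilon^2$. The rows of $\Theta^*$ lie in a space $E$ of the first part with $\dim E\le K$ and $\ell(E)=M\log K+2K$. Apply Lemma 1 a) and divide by $nM$.

*Proof of b).* Choose $s$ with $a\le a_s<2a$. Let $V$ be the space of Lemma 4 for $S=\mathcal M$. Embed $V$ isometrically in $\mathbb R^D$, and let $y_j$ be the image of $P_Vm_j$. The adjoint $J:\mathbb R^D\to V$ of the embedding has norm at most one and satisfies $Jy_j=P_Vm_j$.

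Choose $y_j'\in\mathcal G$ with $|y_j-y_j'|\le h$, and set $S'=\{y_1',\dots,y_M'\}$. For a standard Gaussian vector $g$ in $\mathbb R^D$ we have $\mathbf Ee^{|g|^2/4}=2^{D/2}$, and hence

$$\mathbf P\{h|g|>a_s\}=\mathbf P\{|g|^2>4(D+2d)\}\le e^{-2d}.$$

By Lemma 4, $\max_j|\langle g,y_j\rangle|\le a_s$ with probability at least $e^{-d}$. Since $e^{-d}-e^{-2d}\ge e^{-2d}$, we obtain $\varphi_{S'}(2a_s)\le2d$.

Lemma 3 now provides $Z\subset S'$ with $\#Z\le L$ and points $C_j\in\mathcal C(Z)$ with $|C_j-y_j'|\le ca/\sqrt q$. The row space $E$ of the matrix $C=(C_1,\dots,C_M)$ belongs to the second part of the list, and it contains the rows of $\Theta^*=\sqrt n\,JC$. Because $h\le a_s/\sqrt q$,

$$\frac1{nM}\|\Theta^*-\Theta\|_F^2\le\max_j|JC_j-m_j|^2\le\Big(3b+h+\frac{ca}{\sqrt q}\Big)^2\le c\Big(b^2+\frac{a^2}q\Big).$$

Moreover, $\dim E\le D$, $s\le1+\log_2(1/a)$ and $2+2/h\le8(D+d)/a$. This gives

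$$\operatorname{pen}(E)\le c\sigma^2\Big(nD+dM+dD\,e^{2q}\log\frac{D+d}a\Big).$$

Lemma 1 a) yields (5). □

### 3.5 Proof of the upper bounds in Theorem 2 and of Proposition 1

The experiments are independent and identically distributed, and both estimates treat them symmetrically. So the risk for experiment $M$ equals the expected average risk. We may therefore condition on $m_1,\dots,m_M\in\mathcal F$ and bound the average risk. Set

$$k=\min\{\log M,\ n^{\gamma/(2+\gamma)}\}\ge\log2.$$

For (7), use Theorem 1 a) with $\varepsilon=(2A/k)^{1/\gamma}$. Then $\log\mathcal N(\varepsilon,\mathcal M)\le k/2$, and

$$\bar R\lesssim k^{-2/\gamma}+M^{-1/2}+k/n\lesssim(\log M)^{-2/\gamma}+n^{-2/(2+\gamma)}.$$

For (6), let $\tau=(2-\gamma)/2$. Lemma 5 says that $\varphi_{\mathcal M}(t)\le c_1t^{-\gamma/\tau}$ for $t\le1$. Choose

$$b=M^{-\tau/2},\quad D=\lceil c_1M^{\gamma/2}\rceil,\quad q=\lceil\tau k/4\rceil,\quad a=(q/n)^{\tau/2},\quad d=\lceil c_1(n/q)^{\gamma/2}\rceil.$$

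We have $q\asymp k$ and $q\le\max\{1,k\}\le n^{\gamma/(2+\gamma)}$. Hence $a\le1$ and $q\le(n/q)^{\gamma/2}\le d$, so Theorem 1 b) applies. Its first four terms are bounded by means of

$$b^2+\frac DM\lesssim M^{-\tau},\qquad\frac{a^2}q+\frac dn\lesssim n^{-\tau}k^{-\gamma/2}=\max\Big\{\frac{n^{-\tau}}{(\log M)^{\gamma/2}},\ n^{-2/(2+\gamma)}\Big\}.$$

Since $e^{2q}\le e^2M^{\tau/2}$, the last term of (5) is at most a constant times

$$\frac dn\cdot\frac DM\cdot M^{\tau/2}\log(nM).$$

If $n\le M$, this is $\lesssim(d/n)M^{-\tau/2}\log M\lesssim d/n$. If $n>M$, it is $\lesssim(D/M)n^{-\tau/2}\log n\lesssim D/M$. This proves the upper bound in (6), and also part c).

For Proposition 1, let $N=\min\{n,M\}$ and $b=N^{-\tau/2}$. By Lemmas 4 and 5 there is a matrix $\Theta^*$ of rank at most $c_1N^{\gamma/2}$ with $\|\Theta^*-\Theta\|_F^2\le9nMb^2$. Since $\lambda/(nM)\le256\sigma^2/N$, Lemma 1 b) gives the assertion. □

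### 3.6 Proof of the lower bounds in Theorem 2

The least favorable distributions are uniform on randomly chosen vertices of a cube.

**Lemma 6.** *Let $K\ge1$ and $1\le d\le n$ be integers, and let $R>0$ satisfy*

$$R^2(1+M/K)\le d/n.\tag{10}$$

*Let $\mathcal Q$ be a set of distributions which contains $K^{-1}\sum_{l=1}^K\delta_{v_l}$ for all $v_1,\dots,v_K$ in $\{\pm R/\sqrt d\}^d\times\{0\}^{n-d}$. Then*

$$R_{n,M}(\mathcal Q)\ge\tfrac12\,\Phi(-\sqrt2/\sigma)\,R^2,$$

*where $\Phi$ is the standard normal distribution function. If $K\ge2M$, this remains true when $m_1,\dots,m_{M-1}$ are observed without error.*

**Proof.** Draw $v_1,\dots,v_K$ independently and uniformly from the given set. Let $m_j=v_{I_j}$, with independent uniform labels $I_j\in\{1,\dots,K\}$. It suffices to bound the resulting Bayes risk from below. Reveal all labels and all $v_l$ with $l\ne I_M$, and let $N=\#\{j:I_j=I_M\}$.

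Given this information, the $d$ signs of $m_M$ are independent and uniform. Each of the values $m_M(x_i)=\pm R\sqrt{n/d}$, $i\le d$, is observed $N$ times with $N(0,\sigma^2)$ errors. Since $\mathbf EN\le1+M/K$, the event $N\le2(1+M/K)$ has probability at least $1/2$. On this event, by (10), any guess of the $i$-th sign is wrong with probability at least

$$\Phi\big(-R\sqrt{nN/d}\,/\sigma\big)\ge\Phi(-\sqrt2/\sigma).$$

A wrong sign contributes at least $R^2/d$ to the loss. Summing over $i\le d$ gives the bound.

If $K\ge2M$, use instead the event $N=1$. It has probability at least $1/2$, and on it $m_1,\dots,m_{M-1}$ have already been revealed. □

It remains to choose $K$, $d$ and $R$ so that (1) holds. Let $\mathcal F=\operatorname{conv}\{v_1,\dots,v_K\}$. Condition (10) implies $R\le1$, and $\mathcal N(\varepsilon,\mathcal F)=1$ for $\varepsilon\ge R$.

For $\varepsilon<R$ we use Maurey's argument. Each point of $\mathcal F$ is the mean of a random vertex, and the average of $s$ independent copies of this vertex has mean squared error at most $R^2/s$. Counting the possible averages gives

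$$\mathcal N(\varepsilon,\mathcal F)\le\binom{K+s-1}{s}\le K^s,\qquad s=\lceil R^2/\varepsilon^2\rceil\le2R^2/\varepsilon^2.\tag{11}$$

Let $0<\kappa\le1/2$ be a small constant depending on $\gamma$ and $A$. In cases (i)–(iii) below, $\mathcal F$ lies in a subspace of dimension at most $p$, we set $r=\kappa p^{-1/\gamma}$, and we verify

$$\log\mathcal N(\varepsilon,\mathcal F)\le c\,p\,(r/\varepsilon)^\gamma\qquad(\varepsilon\ge r)\tag{12}$$

with $c$ depending only on $\gamma$. For $\varepsilon<r$ we have $\mathcal N(\varepsilon,\mathcal F)\le\mathcal N(r,\mathcal F)(3r/\varepsilon)^p$. Hence (12) extends to all $\varepsilon>0$ with a larger $c$. Its right-hand side equals $c\kappa^\gamma\varepsilon^{-\gamma}$, so (1) holds if $\kappa$ is small enough.

*(i) The term $n^{-2/(2+\gamma)}$, for any $\gamma$.* Take $K=2M$, $d=p=\lceil n^{\gamma/(2+\gamma)}\rceil$ and $R=r$. Then (12) is trivial, and (10) follows from $p^{1+2/\gamma}\ge n$. We have $R^2\asymp n^{-2/(2+\gamma)}$.

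*(ii) The first term of (6).* Take $K=p=\lceil M^{\gamma/2}\rceil\le M$, $d=n$ and $R^2=pr^2$. For $r\le\varepsilon<R$ we have $s\le p$ in (11). Since $\gamma<2$,

$$\log\mathcal N(\varepsilon,\mathcal F)\le s\log\frac{2ep}s\le c\,p\,(s/p)^{\gamma/2}\le c\,p\,(r/\varepsilon)^\gamma.$$

Condition (10) holds because $R^2(1+M/K)\le2Mr^2\le2\kappa^2$. We have $R^2\asymp M^{-(2-\gamma)/2}$.

*(iii) The second term of (6).* Put $u=\log(2M)\asymp\log M$. We may assume $u\le n^{\gamma/(2+\gamma)}$, since otherwise the term is covered by (i). Take $K=2M$, $d=p=\lceil(n/u)^{\gamma/2}\rceil$ and $R^2=pr^2/u$. For $r\le\varepsilon<R$, (11) gives

$$\log\mathcal N(\varepsilon,\mathcal F)\le2uR^2/\varepsilon^2=2p(r/\varepsilon)^2\le2p(r/\varepsilon)^\gamma.$$

Condition (10) holds because $r^2/u\le\kappa^2/n$. We have $R^2\asymp n^{-(2-\gamma)/2}u^{-\gamma/2}$.

*(iv) The first term of (7).* Take $K=2M$, $d=n$ and $R=\kappa u^{-1/\gamma}$ with $u=\log(2M)$, so that (10) holds. For $\varepsilon<R$ the set $\{v_1,\dots,v_K\}$ has entropy at most $u\le\kappa^\gamma\varepsilon^{-\gamma}$. This gives the bound for $\mathcal P$. If $\gamma\ge2$, then (11) shows that its convex hull has entropy at most

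$$2u(R/\varepsilon)^2\le2u(R/\varepsilon)^\gamma=2\kappa^\gamma\varepsilon^{-\gamma}.$$

This gives the bound for $\mathcal P^{\rm conv}$.

Lemma 6 now yields all lower bounds in (6) and (7). Part d) follows because $K=2M$ in cases (i), (iii) and (iv). □

## Appendix: Proof of Lemma 1

Let $\xi$ be a vector with independent components satisfying (3), let $P$ be an orthogonal projection of rank $k$, and let $g$ be an independent standard Gaussian vector. Then

$$\mathbf Ee^{|P\xi|^2/(4\sigma^2)}=\mathbf Ee^{\langle Pg,\xi\rangle/(\sqrt2\sigma)}\le\mathbf Ee^{|Pg|^2/4}=2^{k/2}.\tag{13}$$

Next, suppose that a matrix $\hat\Theta$ and numbers $\hat p$, $p^*$ and $X\ge0$ satisfy

$$\|Y-\hat\Theta\|_F^2+\hat p\le\|Y-\Theta^*\|_F^2+p^*\qquad\text{and}\qquad\langle W,\hat\Theta-\Theta^*\rangle\le\sqrt X\,\|\hat\Theta-\Theta^*\|_F.$$

Expand the squares in the first inequality and use

$$2\sqrt X\,\|\hat\Theta-\Theta^*\|_F\le4X+\tfrac12\|\hat\Theta-\Theta\|_F^2+\tfrac12\|\Theta^*-\Theta\|_F^2.$$

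This gives

$$\|\hat\Theta-\Theta\|_F^2\le3\|\Theta^*-\Theta\|_F^2+4p^*+2(4X-\hat p-p^*).\tag{14}$$

**Proof of a).** For $E'\in\mathcal E$, let $X_{E'}$ be the squared norm of the projection of $W$ onto the space of matrices with rows in $E+E'$. This space has dimension at most $n\dim E+n\dim E'$. Inequality (14) holds with $\hat\Theta=YP_{\hat E}$, $\hat p=\operatorname{pen}(\hat E)$, $p^*=\operatorname{pen}(E)$ and $X=X_{\hat E}$. By (13),

$$\mathbf E\exp\Big(\frac{4X-\hat p-p^*}{16\sigma^2}\Big)\le\sum_{E'\in\mathcal E}e^{-n\dim E-n\dim E'-\ell(E')}\,\mathbf Ee^{X_{E'}/(4\sigma^2)}\le1.$$

By Jensen's inequality the last term of (14) has nonpositive expectation. □

**Proof of b).** The matrix $\tilde\Theta$ minimizes $\|Y-T\|_F^2+\lambda\operatorname{rank}T$ over all matrices $T$. Let $r=\operatorname{rank}\tilde\Theta+\operatorname{rank}\Theta^*\le n+M$. Then (14) holds with $\hat p=\lambda\operatorname{rank}\tilde\Theta$, $p^*=\lambda\operatorname{rank}\Theta^*$ and $X=r\|W\|_{\rm op}^2$, where $\|\cdot\|_{\rm op}$ is the operator norm. Its last term is at most $2(n+M)(4\|W\|_{\rm op}^2-\lambda)_+$.

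We have $\|W\|_{\rm op}\le2\max_v|Wv|$, where $v$ runs through a $1/2$-net of the unit sphere of $\mathbb R^M$ with at most $5^M$ points. Applying (13) to each $Wv$ gives

$$\mathbf Ee^{\|W\|_{\rm op}^2/(16\sigma^2)}\le5^M2^{n/2}\le e^{2(n+M)}.$$

Since $t_+\le e^t$, it follows that $\mathbf E(4\|W\|_{\rm op}^2-\lambda)_+\le64\sigma^2$. So the last term of (14) has expectation at most $\lambda$. □
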